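# A SHORT PROOF OF THE 95.8% BOUND FOR JOINT REPLENISHMENT WITH A FIXED BASE PERIOD

Claude

*Autonomous unpublished manuscript*

We consider the joint replenishment problem with constant demand rates, no stockouts, and orders restricted to multiples of a fixed base period. Teo and Bertsimas proved by randomized rounding that an efficiently computable stationary policy costs at most 1.043 times an integer relaxation, and hence at most 1.043 times the optimum over all dynamic policies. We give a short deterministic proof, with the same constant and the same two classes of policies. One allocation of the joint ordering cost reduces the theorem to an inequality in a single variable, and convexity reduces that inequality to three numerical comparisons. With one more class of stationary policies, the argument gives the factor 25/24, which no stationary policy can improve relative to this relaxation in the worst case.

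## 1. INTRODUCTION

In the joint replenishment problem (JRP), $n$ items are bought from a common source. Item $i$ has a constant demand rate $d_i>0$ and a holding cost rate $h_i>0$, and we write $H_i=h_id_i/2$. Every order costs $K_0\ge 0$, plus $K_i\ge 0$ for each item $i$ that it contains. The system starts empty, delivery is instantaneous, and stockouts are forbidden. In the *fixed base period model*, orders can be placed only at multiples of a given period, which we take as the unit of time. Let $Z^*$ be the infimum of the long-run average cost over all such policies, including dynamic ones.

A *stationary* policy orders $d_iT_i$ units of item $i$ at times $0,T_i,2T_i,\dots$, where $T_i$ is a positive integer. If an integer $T_0$ divides every $T_i$, then all orders fall on multiples of $T_0$, and the average cost is at most

$$G(T)=\frac{K_0}{T_0}+\sum_{i=1}^n\Big(\frac{K_i}{T_i}+H_iT_i\Big).$$

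For an infinite set $S\subseteq\mathbb N=\{1,2,3,\dots\}$, consider the problem

$$Z_S=\min\{G(T):\ T_0,\dots,T_n\in S,\ \ T_i\ge T_0\text{ for all } i\}.$$

The case $S=\mathbb N$ is the integer relaxation of Teo and Bertsimas (2001), and we follow them in calling its value $Z_{JR}$.

The classical guarantee for this model is 94%, attained by power-of-two policies (Jackson et al. 1985, Roundy 1985). Teo and Bertsimas (2001, Theorem 7) raised it to 95.8% by constructing a stationary policy of expected cost at most $1.043\,Z_{JR}\le 1.043\,Z^*$. With probabilities 0.7 and 0.3, their algorithm takes its intervals from

$$P=\{1,2,4,8,\dots\}\qquad\text{or}\qquad Q=\{1,3,6,12,\dots\}.$$

Their proof bounds the order intervals of an optimal dynamic policy and derives $Z_{JR}\le Z^*$ from the frequencies of these intervals. It then solves the relaxation as a convex integer program and rounds the solution using two specially designed continuous distributions.

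Later work has largely concerned computation. Schulz and Telha (2011) and Cohen-Hillel and Yedidsion (2018) proved hardness results for periodic versions of the problem. Segev (2024, 2025) obtained improved approximation algorithms, including an approximation scheme for the dynamic optimum. Our subject is the comparison of stationary policies with $Z_{JR}$ and $Z^*$, and we make no claim to the best approximation ratio. The contributions are as follows.

1. We prove the 1.043 bound from first principles. The proof uses no randomization, no structural property of optimal dynamic policies, and no integer programming algorithm.

2. We show that the same reasoning gives a stationary policy of cost at most $\frac{25}{24}Z_{JR}$, a 96% guarantee. A two-item instance shows that this constant is sharp relative to $Z_{JR}$.

Several ingredients are borrowed. The sets $P$ and $Q$ and the weights 0.7 and 0.3 are due to Teo and Bertsimas. Lower bounds obtained by allocating the joint cost to the items go back to Atkins and Iyogun (1987); see also Federgruen and Zheng (1992). The threshold that defines our allocation is the one that solves the continuous relaxation (Jackson et al. 1985). The simplification comes from two observations. This one allocation gives the exact values of $Z_P$, $Z_Q$ and $Z_{JR}$ simultaneously, and these values are sums of concave functions that can be compared at their breakpoints.

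In §2, we describe the allocation and prove the lower bound. In §3, we complete the proof of the 1.043 bound. The refinement to 25/24 is in §4 and is not needed for the main theorem.

## 2. ALLOCATING THE JOINT ORDERING COST

### 2.1. A Single Item

For $S=\{s_1<s_2<\cdots\}$ and $y\ge0$, let

$$f_S(y)=\min_{t\in S}\Big(\frac yt+t\Big),$$

and let $t_S(y)$ be the smallest minimizer. The function $f_S$ is concave, as a minimum of affine functions, and $f_S(y)\ge2\sqrt y$.

For $s<t$, we have $y/s+s\le y/t+t$ exactly when $y\le st$. Therefore $t_S(y)$ is the first $s_j$ with $y\le s_js_{j+1}$. In particular, $t_S$ is nondecreasing, and $f_S$ is piecewise linear with *breakpoints* $s_1s_2,\ s_2s_3,\dots$.

### 2.2. The Allocation

Choose $y_0\ge0$ such that

$$\sum_{i=1}^n\max(H_iy_0-K_i,\,0)=K_0. \tag{1}$$

This is possible because the left side is continuous in $y_0$, vanishes at zero, and is unbounded. Let $k_i$ be the $i$th term of the sum, and put $y_i=\max(y_0,K_i/H_i)$. Then

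$$\sum_{i=1}^n k_i=K_0,\qquad K_i+k_i=H_iy_i,\qquad y_i=y_0\ \text{ whenever } k_i>0. \tag{2}$$

We regard $k_i\ge 0$ as the share of the joint cost paid by item $i$. The shares do not depend on $S$.

**PROPOSITION 1.** *For every infinite $S\subseteq\mathbb N$,*

$$Z_S=\sum_{i=1}^nH_if_S(y_i),$$

*and the intervals $T_i=t_S(y_i)$, $i=0,\dots,n$, attain this value.*

PROOF. By (2),

$$G(T)=\sum_{i=1}^nH_i\Big(\frac{y_i}{T_i}+T_i\Big)+\sum_{i=1}^nk_i\Big(\frac1{T_0}-\frac1{T_i}\Big).$$

For feasible $T$, the first sum is at least $\sum_iH_if_S(y_i)$ and the second is nonnegative. The choice $T_i=t_S(y_i)$ is feasible because $y_i\ge y_0$. It minimizes every term of the first sum, and it makes the second sum zero because $T_i=T_0$ whenever $k_i>0$. □

**PROPOSITION 2.** $Z^*\ge Z_{JR}$.

PROOF. Fix any policy and an integer horizon $R$. Drop the joint cost, and instead charge $K_i+k_i=H_iy_i$ for each order of item $i$. No order becomes more expensive, since the shares add up to $K_0$.

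The orders of item $i$ divide $[0,R)$ into intervals $[u,u+t)$ of integer length, each containing one order of the item, at its start. To avoid a stockout, the inventory at time $u+x$ must be at least $d_i(t-x)$. The holding cost in the interval is thus at least $H_it^2$, and the total charge to item $i$ there is at least

$$H_i(y_i+t^2)\ge t\,H_if_{\mathbb N}(y_i).$$

Summing over intervals and items, the cost during $[0,R)$ is at least $R\sum_iH_if_{\mathbb N}(y_i)$. By Proposition 1, this equals $R\,Z_{JR}$. □

## 3. THE 95.8% APPROXIMATION ALGORITHM

**ALGORITHM 1.**

1. Solve (1) for $y_0$, and set $y_i=\max(y_0,K_i/H_i)$.
2. Let $S=P$ if $Z_P\le Z_Q$, and $S=Q$ otherwise.
3. Order item $i$ every $t_S(y_i)$ periods.

**THEOREM 1.** *In the fixed base period model, Algorithm 1 returns a stationary policy of cost at most*

$$0.7\,Z_P+0.3\,Z_Q\ \le\ 1.043\,Z_{JR}\ \le\ 1.043\,Z^*.$$

PROOF. In both $P$ and $Q$, each element divides the next. Hence $t_S(y_0)$ divides every $t_S(y_i)$, and the policy costs at most $\min(Z_P,Z_Q)$. By Propositions 1 and 2, it remains to show that

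$$g(y):=0.7f_P(y)+0.3f_Q(y)\le1.043\,f_{\mathbb N}(y)\qquad\text{for all }y\ge0. \tag{3}$$

On $[0,2]$, the functions $f_P$, $f_Q$ and $f_{\mathbb N}$ all equal $y+1$, so (3) holds. Beyond $y=2$, the breakpoints of $g$ are $3$, $8m^2$ and $18m^2$, for $m=1,2,4,8,\dots$. Between consecutive breakpoints, $g$ is affine and $f_{\mathbb N}$ is concave, so $g-1.043f_{\mathbb N}$ is convex. It therefore suffices to check (3) at the breakpoints:

| $y$ | $f_P(y)$ | $f_Q(y)$ | $g(y)$ | $f_{\mathbb N}(y)$ |
|---|---|---|---|---|
| $3$ | $7/2$ (at $t=2$) | $4$ (at $t=3$) | $3.65$ | $7/2$ |
| $8m^2$ | $6m$ (at $t=2m$) | $17m/3$ (at $t=3m$) | $5.9\,m$ | $\ge4\sqrt2\,m$ |
| $18m^2$ | $17m/2$ (at $t=4m$) | $9m$ (at $t=3m$) | $8.65\,m$ | $\ge6\sqrt2\,m$ |

Using $\sqrt2>1.4142$, we have

$$1.043\cdot\tfrac72>3.65,\qquad 1.043\cdot4\sqrt2>5.9,\qquad 1.043\cdot6\sqrt2>8.65.$$

This proves (3) and the theorem. □

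REMARK 1. Equation (1) is piecewise linear, and is solved by one scan of the sorted ratios $K_i/H_i$. Each of $t_P(y_i)$ and $t_Q(y_i)$ is found by rounding a logarithm. The algorithm thus uses $O(n\log n)$ elementary operations. By Proposition 1, it finds the best stationary policy whose intervals all lie in $P$ or all lie in $Q$. It is therefore at least as good as every outcome of the randomized algorithm of Teo and Bertsimas.

REMARK 2. Teo and Bertsimas display their relaxation with real variables and interpolated item costs, and then treat it as an integer program. We have adopted the integer form, because the bound against $Z_{JR}$ fails if $T_0$ is fractional and charged $K_0/T_0$. For $n=1$, $K_0=2$, $K_1=0$ and $H_1=1$, the point $T_0=T_1=\sqrt2$ would have value $2\sqrt2$, whereas $Z^*=3>1.043\cdot2\sqrt2$.

## 4. A SHARP BOUND FOR THE RELAXATION

The last step of the argument can be tightened in two ways. When $y_0$ is large, the breakpoint $y=3$ is irrelevant, and $P$ and $Q$ can be weighted equally. When $y_0$ is small, we can replace $P$ by the larger set

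$$E=\{1\}\cup\{2,4,6,8,\dots\}.$$

**ALGORITHM 2.** If $y_0>8$, run Algorithm 1. Otherwise, run it with $E$ in place of $P$.

**THEOREM 2.** *In the fixed base period model, Algorithm 2 returns a stationary policy of cost at most $\frac{25}{24}Z_{JR}\le\frac{25}{24}Z^*$. There is a two-item instance with $Z_{JR}=24$ in which every stationary policy costs at least $25$.*

PROOF. *Case (a): $y_0>8$.* At $y=8m^2$ and $y=18m^2$, the table gives

$$\frac{f_P(y)+f_Q(y)}2=\frac{35}{24\sqrt2}\cdot2\sqrt y\le\frac{25}{24}f_{\mathbb N}(y).$$

As in §3, convexity extends the inequality between the outer terms to all $y\ge8$. Every $y_i$ is in this range, so $(Z_P+Z_Q)/2\le\frac{25}{24}Z_{JR}$.

*Case (b): $y_0\le8$.* Here $t_E(y_0)\in\{1,2\}$, so it divides every $t_E(y_i)$, and the policy costs at most $\min(Z_E,Z_Q)$. It suffices to show that

$$17f_E(y)+7f_Q(y)\le25f_{\mathbb N}(y)\qquad\text{for all }y\ge0. \tag{4}$$

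Suppose first that $y\ge18$. Then $\sqrt y$ lies between two elements of $E$ with ratio at most $r=3/2$, and between two elements of $Q$ with ratio $r=2$. In each case, one of the two elements is within a factor $\sqrt r$ of $\sqrt y$, and gives a value at most $(\sqrt r+1/\sqrt r)\sqrt y$. Hence

$$17f_E(y)+7f_Q(y)\le(17\cdot2.05+7\cdot2.13)\sqrt y<50\sqrt y\le25f_{\mathbb N}(y).$$

On $[0,18]$ we have $f_E=f_P$. Equality holds in (4) on $[0,2]$. By the table and $f_{\mathbb N}(8)=17/3$, equality also holds at $y=3$ and $y=8$. Convexity on $[2,3]$, $[3,8]$ and $[8,18]$ completes the proof of (4).

*Sharpness.* Take $K_0=6$, $(K_1,H_1)=(0,2)$ and $(K_2,H_2)=(24,3)$. Then $y_0=y_1=3$ and $y_2=8$, so $Z_{JR}=7+17=24$. A stationary policy pays the joint cost whenever it orders item 1, so it costs at least

$$\Big(\frac6{T_1}+2T_1\Big)+\Big(\frac{24}{T_2}+3T_2\Big).$$

The first term is 7 at $T_1=2$ and at least 8 at every other positive integer. The second is 17 at $T_2=3$ and at least 18 at every other positive integer. The cost is thus at least 25, except possibly for $(T_1,T_2)=(2,3)$. That policy orders in two thirds of the periods, and costs $6\cdot\frac23+4+17=25$. □

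## 5. CONCLUDING REMARKS

Once the joint cost has been allocated, the 95.8% theorem is a comparison of three concave functions of one variable. The first two rows of the table in §3 explain its constant: they give the ratios $73/70$ and at most $5.9/(4\sqrt2)$, both just below 1.043. Theorem 2 determines the worst-case gap between stationary policies and the integer relaxation. It does not determine the worst-case gap between stationary and dynamic policies, and any bound on that gap below 25/24 would need a lower bound stronger than $Z_{JR}$.
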